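# Projection-Free Bandit Convex Optimization with Õ(n^{5/2}) Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a projection-free algorithm for bandit convex optimization with regret $\tilde O(n^2\sqrt T)$, where $T$ is the horizon and $n$ the dimension. It solves only $\tilde O(n^{5/2})$ linear optimization problems over the constraint set during the entire game, and at most one per round. The bound holds with high probability against adaptive adversaries, for all bounded convex losses, and every action is feasible. If feasibility too is required only with high probability, a variant attains regret $\tilde O(n^{3/2}\sqrt T)$ with $\tilde O(n^3)$ calls.

## 1 Introduction

In bandit convex optimization (BCO), a learner repeatedly picks a point of a convex set $\mathcal K\subseteq\mathbb R^n$ and sees only the value there of a convex loss chosen by an adversary. Regret compares the learner's total loss with that of the best fixed point.

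For many sets, such as nuclear norm balls and matroid polytopes, projection is much harder than linear optimization. Chen, Zhang and Karbasi (2019) therefore studied BCO with access to $\mathcal K$ through a linear optimization oracle (LOO). They obtained expected regret $O(nT^{4/5})$ with one call per round. Garber and Kretzu (2020, 2022) improved this to $O(\sqrt n\,T^{3/4})$ with $O(T)$ calls.

Stronger access to $\mathcal K$ allows regret $\tilde O(n^{3/2}\sqrt T)$ (Bakhtiari et al., 2026). He and Zhang (2026) attain this rate with two evaluations of the gauge of $\mathcal K$ per round. Simulating each evaluation by cutting planes takes $\tilde O(n)$ LOO calls.

In all these methods the number of calls grows linearly with $T$. We show that $\sqrt T$ regret is possible with a number of calls that is polylogarithmic in $T$ and subcubic in $n$.

| | Regret | Total LOO calls | Adversary |
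|---|---|---|---|
| Chen et al. (2019) | $nT^{4/5}$ | $T$ | oblivious |
| Garber and Kretzu (2020) | $\sqrt n\,T^{3/4}$ | $T$ | oblivious |
| He and Zhang (2026), simulated gauge | $n^{3/2}\sqrt T$ | $nT$ | adaptive |
| **Theorem 1** | $n^2\sqrt T$ | $n^{5/2}$ | adaptive |
| **Theorem 2**$^\dagger$ | $n^{3/2}\sqrt T$ | $n^3$ | adaptive |

*Table 1: Bounds up to logarithmic factors. $^\dagger$Actions are feasible with high probability.*

### Our Contributions

**Square-root regret with few calls.** Theorem 1 keeps two guarantees of Chen et al.: actions are always feasible, and no round uses more than one call. It needs no bound on gradients, and the aspect ratio of $\mathcal K$ enters only through logarithms. Its regret exceeds the best known BCO rate by $\sqrt n$. Theorem 2 removes this factor, at the price of more calls and a small probability of infeasibility. Both algorithms do polynomial work per round, which is more than a Frank–Wolfe step requires.

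**Techniques.** The learner plays inside a polytope spanned by $\tilde O(n^{3/2})$ random oracle answers. When a face of this polytope blocks it, the corresponding multiplier is added to an affine function $s$. A face need not be a valid constraint for $\mathcal K$, but a Gaussian potential shows that $s$ stays positive on all of $\mathcal K$. Each replacement of the polytope increases a log-determinant, so there are only $\tilde O(n)$ replacements. Inside the polytope we run a second-order form of regret matching, which needs no restarts.

## 2 Preliminaries

### 2.1 Notation

Let $B^n$ be the unit ball, $d=n+1$, and $\bar x=(1,x)\in\mathbb R^d$, with coordinates indexed from $0$. We identify $a\in\mathbb R^d$ with the affine function $a(x)=\langle a,\bar x\rangle$. Thus $e_0$ is the constant function $1$. Put $\bar{\mathcal K}=\operatorname{cone}\{\bar x:x\in\mathcal K\}$. The dual of a cone $\mathcal C$ is $\mathcal C^*=\{a:\langle a,w\rangle\ge0\ \forall w\in\mathcal C\}$. We write $\|w\|_V^2=w^\top Vw$ and $t_\pm=\max(\pm t,0)$.

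### 2.2 Bandit Convex Optimization

The set $\mathcal K$ is compact and convex, and $rB^n\subseteq\mathcal K\subseteq RB^n$ for known $r,R$. The LOO returns a minimizer over $\mathcal K$ of a given linear function. In round $t$ the adversary chooses a convex $f_t:\mathcal K\to[-M,M]$, which may depend on all earlier rounds. The learner plays $y_t$ and observes $f_t(y_t)$. Define

$$\mathcal R_t(x)=\sum_{j\le t}\big(f_j(y_j)-f_j(x)\big),\qquad \mathcal R_t=\sup_{x\in\mathcal K}\mathcal R_t(x).$$

We work in real arithmetic and solve explicit linear and convex quadratic programs exactly. Outside the theorem statements we rescale so that $R=1$ and the losses lie in $[0,1]$.

For a failure probability $\delta\in(0,1)$, set $\Lambda=\lceil c_0\log(2nTR/(r\delta))\rceil$, where $c_0$ is a large absolute constant. Every fixed polynomial in $n,T,1/r,1/\delta,\Lambda$ that occurs below is then at most $e^{\Lambda/100}$. A quantity is *negligible* if it is at most $e^{-\Lambda/10}$. We assume $T\ge d\Lambda$, since otherwise playing $0$ meets our bounds.

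### 2.3 Smoothing

The following inequality is in the spirit of Lattimore and György (2023) and Bakhtiari et al. (2026).

**Lemma 1.** *Let $Z$ be a standard Gaussian in an $n$-dimensional Euclidean space, and let $\psi$ be convex and $1$-Lipschitz. Put $g=\mathbb E[\psi(Z)Z]$ and $H=\mathbb E[\psi(Z)(ZZ^\top-I)]$. Then $H\succeq0$, and for all $z$ and all $\|w\|\le1/\Lambda$,*

$$\mathbb E\psi(Z)-\psi(z)+\langle g,z\rangle+w^\top Hz-2\operatorname{tr}H\le e^{-\Lambda}(1+\|z\|).$$

*Proof.* Integration by parts gives $g=\mathbb E\nabla\psi(Z)$ and $H=\mathbb E[\nabla\psi(Z)Z^\top]$. The matrix $H$ is the Hessian at $0$ of the convex function $\mathbb E\psi(\cdot+Z)$, so $H\succeq0$.

Let $D(z)=\psi(z)-\psi(Z)-\langle\nabla\psi(Z),z-Z\rangle$, which lies in $[0,2\|z-Z\|]$. Then

$$\mathbb ED(z)=\psi(z)-\mathbb E\psi(Z)-\langle g,z\rangle+\operatorname{tr}H,$$

and $\mathbb ED(0)\le\operatorname{tr}H$ by Jensen's inequality. Also $w^\top Hz=\mathbb E[\langle w,Z\rangle(D(0)-D(z))]$. The event $|\langle w,Z\rangle|\le1$ contributes at most $\mathbb ED(0)+\mathbb ED(z)$. Its complement has probability at most $2e^{-\Lambda^2/2}$ and contributes at most $e^{-\Lambda}(1+\|z\|)$ by Cauchy–Schwarz. ∎

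## 3 Algorithms and Main Results

The parameters are

$$\varepsilon=\Lambda^{-3},\quad\gamma=\Lambda^{-2},\quad N=d\Lambda^8,\quad m=\lceil d^{3/2}\rceil\Lambda^{12},\quad\varrho=\Lambda^4/m,$$

$$\kappa=\Lambda\sqrt{dT},\quad\lambda=1/(\kappa\Lambda^2),\quad b=m/\lambda.$$

The first ingredient builds polytopes. It keeps an affine function $s$, positive on $\mathcal K$, and a covariance matrix $C$. For $\xi\in\mathbb R^d$ let

$$\tau_s(\xi)=\max_{x\in\mathcal K}\xi(x)/s(x).$$

One LOO call, maximizing $\xi-as$, decides whether $\tau_s(\xi)\ge a$. If $\tau_s(\xi)<1$, set $q(\xi)=0$. Otherwise, bisection on $[1,\Lambda]$ with $O(\Lambda)$ calls finds $x\in\mathcal K$ such that $q(\xi)=\bar x/s(x)$ satisfies

$$\langle\xi,q(\xi)\rangle\ge\min(\tau_s(\xi),\Lambda)-e^{-\Lambda}.\tag{1}$$

The second ingredient is the learner. It keeps a precision matrix $V$ and a vector $v$ of accumulated gradient estimates. The part of $v$ that is blocked by the polytope is moved to a buffer $\Delta$, and later to $s$. The operation $\textsf{Enlarge}(\Gamma)$ sets

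$$C\gets C+\Gamma\Gamma^\top/64,\qquad V\gets V+m^2\Gamma\Gamma^\top/64.$$

**Algorithm 1: NewPhase**

1. Set $\Delta\gets0$. Draw $\xi_1,\dots,\xi_m\sim N(0,C)$, and put $q_i=q(\xi_i)$ and $c=\frac1m\sum_iq_i$. Let $\mathcal P=\operatorname{cone}\{q_i\}$ and $\mathcal C=\operatorname{cone}\{q_i+\gamma c\}$.
2. Draw $\Lambda^2$ vectors $\zeta\sim N(0,\varrho^2C^{-1})$. If $c\pm\zeta\in\mathcal P$ for all of them, return.
3. Otherwise find $\Gamma\in\mathcal P^*$ with $\|\Gamma\|_{C^{-1}}=\varepsilon$ that is negative at one of these points $c\pm\zeta$. Run $\textsf{Enlarge}(\Gamma)$ and go to line 1.

**Algorithm 2: Projection-Free Regret Matching**

Set $s=e_0$, $C=C_0=\operatorname{diag}(1,I_n/n)/64$, $V=m^2C_0$ and $v=0$. Run NewPhase. In each round $t$:

1. Let $p=\arg\min_{p'\in\mathcal C^*}\|v-p'\|_{V^{-1}}$. Take the largest $\sigma\in[0,1]$ with $\|\Delta+\sigma p/b\|_{C^{-1}}\le\varepsilon$. Set $v\gets v-\sigma p$ and $\Delta\gets\Delta+\sigma p/b$.
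2. If $\|\Delta\|_{C^{-1}}=\varepsilon$, set $s\gets s+\Delta$, run $\textsf{Enlarge}(\Delta)$ and NewPhase, and go to line 1.
3. Put $u=-V^{-1}v$, or $u=c$ if $v=0$. Let $\bar\mu=u/u_0$, and let $P$ be the orthogonal projector onto $(V^{1/2}\bar\mu)^\perp$.
4. Draw $Z\sim N(0,P)$. Put $\zeta=V^{-1/2}Z$ and $\bar X=(1-\zeta_0)\bar\mu+\zeta$.
5. If $\bar X\in\mathcal P$ and $\|Z\|^2\le d\Lambda$, play $y_t=X$ and set $Y=f_t(y_t)$. Otherwise play $\mu$ and set $Y=0$.
6. Put $g_t=YV^{1/2}Z$ and $H_t=Y(ZZ^\top-P)$. Set $v\gets v+g_t$ and $V\gets V^{1/2}(I+\lambda H_t)V^{1/2}$.

Each execution of line 1 of Algorithm 1 begins a *phase*. If more than $N$ phases are needed, or an oracle answer has $s(x)\le0$, the learner plays $0$ from then on.

**Theorem 1 (Proof in Section 4).** *Algorithm 2 always plays points of $\mathcal K$ and makes $O(n^{5/2}\Lambda^{21})$ LOO calls in total. For every adaptive adversary, with probability at least $1-\delta$,*

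$$\max_{t\le T}\mathcal R_t=O\big(Mn^2\Lambda^{15}\sqrt T\big).$$

*The same bounds can be achieved with at most one call per round.*

Taking $\delta=1/T$ bounds the expected regret. The extra factor $\sqrt n$ comes from keeping the exploration inside a known polytope. It disappears if the exploration need only lie in $\mathcal K$ with high probability.

**Theorem 2 (Proof in Appendix B).** *A variant of Algorithm 2 makes $O(n^3\Lambda^{21})$ LOO calls in total, and at most one per round. For every adaptive adversary, with probability at least $1-\delta$, all its actions lie in $\mathcal K$ and*

$$\max_{t\le T}\mathcal R_t=O\big(Mn^{3/2}\Lambda^{11}\sqrt T\big).$$

If $T$ is unknown, run either algorithm with horizons $2^k$ and failure probabilities $\delta/(k+1)^2$ for $k=1,2,\dots$. The regret bounds sum geometrically, and the number of calls gains one logarithmic factor.

## 4 Proof of Theorem 1

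Line 3 is reached only after a step with $\sigma=1$. The optimality condition for $p$ then gives $-V^{-1}v\in\mathcal C^{**}=\mathcal C$. Also $c\in\mathcal C$, and $c\neq0$ because the test in Algorithm 1 has passed. Since $\mathcal C\subseteq\mathcal P\subseteq\bar{\mathcal K}$, every action is feasible. The number of calls is $O(Nm\Lambda)=O(n^{5/2}\Lambda^{21})$. It remains to bound the regret.

### The function $s$ stays positive

Define $\varphi_s=(\tau_s-1)_+$ and $\Phi(s,C)=\mathbb E\varphi_s(\xi)$, where $\xi\sim N(0,C)$. Initially $\Phi\le\mathbb E(|\xi_0|+\|\xi_{1:n}\|)\le1/4$.

**Lemma 2.** *Suppose $s>0$ on $\mathcal K$ and $\Phi(s,C)\le1$.*

*(a) For all $x\in\mathcal K$, $\|\bar x\|_C\le6s(x)$.*

*(b) Let $\|\Gamma\|_{C^{-1}}\le\varepsilon$, $\iota\in\{0,1\}$ and $A^\pm=\mathbb E\langle\Gamma,q(\xi)\rangle_\pm$. Then $s+\iota\Gamma>0$ on $\mathcal K$, and*

$$\Phi(s+\iota\Gamma,\,C+\Gamma\Gamma^\top/64)-\Phi(s,C)\le\Big(\frac14-\frac\iota2\Big)A^++3\Lambda A^-+e^{-\Lambda/10}.$$

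*Proof.* For (a), note that $\|\bar x\|_C/(\sqrt{2\pi}\,s(x))=\mathbb E(\xi(x)/s(x))_+\le2$. It follows that $|\Gamma(x)|\le6\varepsilon s(x)$, which gives the positivity in (b).

Change coordinates so that $C=I$. Then $\tau=\tau_s$ is $6$-Lipschitz and $0\le\mathbb E\tau(\xi)\le2$. Let $z\sim N(0,1)$ be independent of $\xi$, so that $\xi'=\xi+z\Gamma/8$ has the new covariance. Define $\eta$ by

$$\xi=\eta+k\Gamma,\qquad k=\iota\tau(\eta)-z/8.$$

For fixed $z$, the map $\eta\mapsto\xi$ is a $6\varepsilon$-Lipschitz perturbation of the identity. It is therefore a bijection, and its Jacobian $1+\iota\langle\Gamma,\nabla\tau\rangle$ lies in $[1-6\varepsilon,1+6\varepsilon]$.

Since $\xi'-\tau(\eta)(s+\iota\Gamma)=\eta-\tau(\eta)s$ has maximum $0$ on $\mathcal K$, we get $\tau_{s+\iota\Gamma}(\xi')=\tau(\eta)$. The change in $\Phi$ is thus $\mathbb E[\varphi_s(\eta)-\varphi_s(\xi)]$.

Let $\Omega=\{|\tau(\eta)|\le\Lambda,\ |\langle\Gamma,\eta\rangle|\le\varepsilon\Lambda,\ |z|\le\Lambda\}$. On $\Omega$, the density of $(\eta,z)$ relative to the standard Gaussian is the Jacobian times $\exp(-k\langle\Gamma,\eta\rangle-k^2\|\Gamma\|^2/2)$, and so lies in $[1/2,2]$.

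The complement of $\Omega$ has standard Gaussian measure $O(e^{-\Lambda})$ by concentration. The same holds under the actual law, because $\Omega$ occurs whenever $|\tau(\xi)|$, $|\langle\Gamma,\xi\rangle|/\varepsilon$ and $|z|$ are at most $\Lambda/4$. By Cauchy–Schwarz, the complement contributes negligibly under both laws.

On $\Omega$, either $q(\eta)=0$ and $\varphi_s(\eta)=0$, or $1\le\tau(\eta)\le\Lambda$. In both cases (1) gives

$$\varphi_s(\eta)-\varphi_s(\xi)-e^{-\Lambda}\le-k\langle\Gamma,q(\eta)\rangle\le-\iota\langle\Gamma,q(\eta)\rangle_++\Lambda\langle\Gamma,q(\eta)\rangle_-+\tfrac{|z|}8|\langle\Gamma,q(\eta)\rangle|.$$

Up to a negligible term, the right side integrates to at most $-\iota A^+/2+2\Lambda A^-+(A^++A^-)/4$. ∎

The vector $\Gamma$ is chosen after the $q_i$ are drawn, so $A^\pm$ must be estimated uniformly. The error of order $\sqrt d/m$ in the next lemma is what allows $m=\tilde O(n^{3/2})$.

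**Lemma 3 (Proof in Appendix A).** *Let $q$ be a random vector in $\mathbb R^d$ with $\|q\|\le6$, and let $\hat{\mathbb E}$ average over $m$ independent copies. With probability $1-O(\Lambda e^{-\Lambda})$, for all $\|w\|\le1$,*

$$\mathbb E\langle w,q\rangle_+\le32\,\hat{\mathbb E}\langle w,q\rangle_++\Lambda^2\sqrt d/m,$$

*and the same holds with $\mathbb E$ and $\hat{\mathbb E}$ exchanged.*

Let $S=\{\zeta:c\pm\zeta\in\mathcal P\}$, a symmetric convex set. Call a phase *good* if:

- the conclusion of Lemma 3 holds for the vectors $C^{1/2}q_i$;
- every test vector has $\|\zeta\|_C\le\varrho\Lambda\sqrt d$;
- the test fails or $S$ has $N(0,\varrho^2C^{-1})$-measure at least $3/4$.

A phase that starts with $\Phi\le1$ is good with probability $1-O(\Lambda^2e^{-\Lambda})$.

We claim that a good phase increases $\Phi$ by at most $1/(2N)$. Let $\hat A^\pm$ be the empirical versions of $A^\pm$. Put $\omega=1/(N\Lambda^2)$, which bounds the error in Lemma 3.

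If the test fails, then $\iota=0$, $\hat A^-=0$ and $\hat A^+=\langle\Gamma,c\rangle\le\varepsilon\varrho\Lambda\sqrt d\le\omega$. Lemma 2 bounds the increase by $O(\Lambda\omega)\le1/(2N)$.

If the phase ends in line 2 of Algorithm 2, then $\iota=1$ and $\Gamma=\Delta\in\mathcal C^*$. Hence $\langle\Delta,q_i\rangle\ge-\gamma\langle\Delta,c\rangle$ for all $i$, and so

$$\hat A^-\le\gamma\hat A^++\vartheta\tag{2}$$

with $\vartheta=0$. (Appendix B uses $\vartheta>0$.) Two applications of Lemma 3 give $A^-\le1024\gamma A^++2\omega+32\vartheta$. Since $3072\Lambda\gamma\le1/4$, the increase is at most

$$1/(2N)+96\Lambda\vartheta.\tag{3}$$

This proves the claim. Thus, with probability at least $1-\delta/2$, all phases are good and $\Phi\le1$ throughout. By Lemma 2(a) and $C\succeq C_0$, every $x\in\mathcal K$ then satisfies

$$s(x)\ge1/48,\qquad(s+\Delta)(x)\ge\|\bar x\|_C/7.\tag{4}$$

### A single round

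For $w\ne0$, let $\rho_t(w)=\|w\|_V$ before line 6 of round $t$, and put $h_t(w)=w^\top V^{1/2}H_tV^{1/2}w/\rho_t(w)^2$. Line 6 multiplies $\|w\|_V^2$ by $1+\lambda h_t(w)$. For $x\in\mathcal K$ define

$$U_t(x)=f_t(y_t)-f_t(x)+g_t(x)-2\operatorname{tr}H_t+\rho_t(\bar x)h_t(\bar x)/\Lambda.$$

Let $\mathbb E_t$ condition on $f_t$ and on everything before $Z$ is drawn.

**Lemma 4.** *Suppose the phase is good, (4) holds and $V\succeq m^2C/4$. Then $\mathbb E_th_t(w)\ge-e^{-\Lambda/10}$ and $\mathbb E_tU_t(x)\le e^{-\Lambda/10}\rho_t(\bar x)$.*

*Proof.* Anderson's inequality says that decreasing the covariance of a centered Gaussian cannot decrease the measure of a symmetric convex set. Since $V^{-1}\preceq(2\Lambda^{-4})^2\varrho^2C^{-1}$,

$$S'=2\Lambda^{-4}V^{1/2}S\quad\text{has standard Gaussian measure at least }3/4.\tag{5}$$

A slab of half-width $1$ has measure below $3/4$, so $S'$ contains the unit ball. Its gauge is therefore $1$-Lipschitz, with median at most $1$. By concentration and Anderson's inequality, $Z\in\Lambda S'$ with probability at least $1-e^{-\Lambda}$.

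Write $\bar\mu=\sum_ia_i(q_i+\gamma c)$ with $a_i\ge0$. As $\langle s,q_i\rangle\in\{0,1\}$, (4) gives $\sum_ia_i\ge1/96$. So $\bar\mu-ac\in\mathcal P$ for $a=\gamma/96$. If $\zeta\in(a/2)S$, then $|\zeta_0|\le ac_0/2\le1/2$, and

$$(1-\zeta_0)\bar\mu+\zeta=(\tfrac12-\zeta_0)\bar\mu+(\tfrac12\bar\mu+\zeta)\in\mathcal P.$$

Regard $X$ as an affine function $X(z)$ on the range of $P$. Since $4\Lambda^{-3}\le a/2$, we have shown that $\bar X(z)\in\mathcal P$ whenever $z\in2\Lambda S'$.

Define

$$\psi(z)=\inf\{f_t(X(z'))+\|z-z'\|:X(z')\in\mathcal K\}.$$

This function is convex and $1$-Lipschitz, and $\psi\le f_t\circ X$ wherever the latter is defined. If $z\in\Lambda S'$, then $f_t\circ X$ takes values in $[0,1]$ on the unit ball around $z$. Its subgradients at $z$ then have norm at most $1$, so $\psi(z)=f_t(X(z))$.

Hence $Y=f_t(y_t)=\psi(Z)$ except with probability $2e^{-\Lambda/3}$. By Cauchy–Schwarz, the means of $f_t(y_t)$, $YZ$ and $H_t$ differ from $\mathbb E\psi(Z)$, $g$ and $H$ of Lemma 1 by $\operatorname{poly}(d)e^{-\Lambda/6}$. The first claim follows from $H\succeq0$.

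For the second, put $z=PV^{1/2}\bar x$. Then $V^{-1/2}z=\bar x-k\bar\mu$ for some scalar $k$, so $X(z)=x$. Also $\|z\|\le\rho_t(\bar x)$. Apply Lemma 1 with $w=z/(\Lambda\rho_t(\bar x))$. ∎

### Summing over rounds

Let $\mathcal N$ consist of $0,re_1,\dots,re_n$ and an $(r/T)$-net of $(1-1/T)\mathcal K$. For each $x\in\mathcal K$, some point of $\mathcal N$ has the form $(1-1/T)x+x'/T$ with $x'\in\mathcal K$. By convexity,

$$\mathcal R_t\le1+\max_{x\in\mathcal N}\mathcal R_t(x).\tag{6}$$

Let $\mathcal W$ consist of the lifts of $\mathcal N$ and an $e^{-\Lambda}$-net of the unit sphere of $\mathbb R^d$. Then $\log|\mathcal W|=O(d\Lambda)$.

Call a state *regular* if $m^2C/4\preceq V\preceq e^{\Lambda/2}I$. Stop all sums at the first irregular state or bad phase. Before then $\rho_t(\bar x)\ge d$, so $h_t(w)$ and $U_t(x)/\rho_t(\bar x)$ are conditionally subexponential with norm $O(1)$. Also $\mathbb E_t|h_t|\le2$.

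By Bernstein's inequality for martingales, a sum of at most $T$ such centered variables is $O(\sqrt{Tk}+k)$ with probability $1-2e^{-k}$. Apply this with $k=O(d\Lambda)$ to $h_t$, to $|h_t|$, and to $2^{-j}U_t\mathbf 1\{\rho_t\le2^j\}$ for $1\le j\le\Lambda$. By Lemma 4 and a union bound, with probability at least $1-\delta/2$,

$$\sum h_t(w)\ge-\kappa,\qquad\sum|h_t(w)|\le2T+\kappa,\qquad\sum U_t(x)\le\kappa\max_t\rho_t(\bar x)\tag{7}$$

on every interval of rounds, for all $w\in\mathcal W$ and $x\in\mathcal N$.

Assume that (7) holds and all phases are good. We show by induction over the updates that every state is regular and satisfies

$$\mathcal R_t(x)\le2b-\kappa\|\bar x\|_V-b\|\bar x\|_C/8\qquad(x\in\mathcal N).\tag{8}$$

The initial state qualifies. Consider a state all of whose predecessors are regular. One update changes $V$ and $C$ by a factor of at most $2$, so both are positive definite and at most $2e^{\Lambda/2}I$. Below, $V$ and $C$ are the current matrices and $\rho=\|\bar x\|_V$.

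*Lower bound on $V$.* Since $|h_t|\le d\Lambda$, (7) gives on every interval

$$\sum\log(1+\lambda h_t)\ge\lambda\sum h_t-\lambda^2d\Lambda\sum|h_t|\ge-2\Lambda^{-2}.$$

So every product of consecutive factors $1+\lambda h_t(w)$ is at least $1/2$. Unrolling the updates yields, for $w\in\mathcal W$,

$$\|w\|_V^2\ge\tfrac12m^2\|w\|_C^2,\qquad\|w\|_V^2\ge\tfrac12\max_t\rho_t(w)^2.$$

Passing from the net to the sphere costs $O(m^2e^{-\Lambda/2})$. Hence $V\succeq m^2C/4$. Moreover, $\sum U_t(x)\le2\kappa\rho$.

*The gradient terms.* Neither line 1 nor $\textsf{Enlarge}$ increases $\|v\|_{V^{-1}}$. In line 6, $V^{-1/2}v$ is parallel to $V^{1/2}\bar\mu$. It is therefore orthogonal to $Z$ and annihilated by $H_t$. Consequently $\|v\|_{V^{-1}}^2$ increases by exactly $Y^2Z^\top(I+\lambda H_t)^{-1}Z\le2d\Lambda$, and $\|v\|_{V^{-1}}\le\kappa$ at all times.

By construction, $\sum g_t=v+b(s+\Delta-e_0)$. With (4), this gives

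$$-\sum g_t(x)\le\kappa\rho+b-b\|\bar x\|_C/7.\tag{9}$$

*The trace terms.* We have $\log\det(I+\lambda H_t)\ge\lambda\operatorname{tr}H_t-4\lambda^2d^2\Lambda^2$. The total increase of $\log\det V$ is at most $d\Lambda$, and $\textsf{Enlarge}$ never decreases it. Therefore

$$\sum\operatorname{tr}H_t\le2d\Lambda/\lambda\le b/4.\tag{10}$$

*The curvature terms.* Initially $\|\bar x\|_V=m\|\bar x\|_C$. Round $t$ changes $\|\bar x\|_V$ by at most $\lambda\rho_th_t/2$, where $\rho_t$ and $h_t$ are evaluated at $\bar x$. Since $\|\bar x\|_V\ge m\|\bar x\|_C/2$, an $\textsf{Enlarge}$ increases $\|\bar x\|_V$ by at most $2m$ times the increase of $\|\bar x\|_C$. So $\rho\le2m\|\bar x\|_C+\frac\lambda2\sum\rho_th_t$, that is,

$$-\frac1\Lambda\sum\rho_th_t\le-2\kappa\Lambda\rho+\frac{4b}\Lambda\|\bar x\|_C.\tag{11}$$

By the definition of $U_t$,

$$\mathcal R_t(x)=\sum U_j(x)-\sum g_j(x)+2\sum\operatorname{tr}H_j-\frac1\Lambda\sum\rho_jh_j.$$

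Substituting (9)–(11) proves (8). As $\mathcal R_t(x)\ge-T$, (8) gives $\|\bar x\|_V\le T+2b$ for $x=0,re_1,\dots,re_n$. Hence $\operatorname{tr}V\le4d(T+2b)^2/r^2\le e^{\Lambda/2}$, and the induction is complete.

Each $\textsf{Enlarge}$ adds $\log(1+\varepsilon^2/64)$ to $\log\det C$, whose total increase is at most $d\Lambda$. There are thus $O(d\Lambda^7)<N$ phases, and the fallback is never used. By (6) and (8), the regret is at most $2b+1=O(n^2\Lambda^{15}\sqrt T)$.

Finally, to make at most one call per round, spend a separate round on each call, playing $0$ and ignoring the feedback. The other rounds form a game against an adaptive adversary, to which the bound above applies. With $Q$ calls, the added regret is at most $\min(Q,T)\le\sqrt{QT}$, which is within the stated bound. ∎

## 5 Further Related Work

Projection-free online learning began with Hazan and Kale (2012). Dimension-dependent $T^{2/3}$ rates under full information appear in Hazan and Minasyan (2020) and Mhammedi (2022). Weibel et al. (2026), Sinha (2026) and Aggarwal (2026) prove $\Omega(T^{3/4})$ lower bounds for a constant number of calls per round. These are worst-case over the dimension and so are consistent with our results.

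One-point gradient estimates go back to Flaxman et al. (2005). Second-order Gaussian methods were developed by Lattimore and György (2023) and Fokkema et al. (2024). Our gradient and Hessian estimators are those of Bakhtiari et al. (2026). The adversarial methods in this line, including He and Zhang's, rely on restarts.

Playing the normalized projection of a regret vector onto a cone comes from Blackwell approachability and regret matching (Hart and Mas-Colell, 2000). The conic form is studied by Abernethy et al. (2011) and Grand-Clément and Kroer (2021). The points $q(\xi)$ are a ratio version of the perturbed leaders of Kalai and Vempala (2005). Lemma 3 adapts the PAC-Bayesian margin argument of Langford and Shawe-Taylor (2002).

## 6 Conclusion

A total of $\tilde O(n^{5/2})$ linear optimization calls suffices for $\tilde O(n^2\sqrt T)$ regret against adaptive adversaries. We have not shown that this number of calls is optimal, and we have not tried to reduce the logarithmic factors. We also leave open whether the bounds of Theorem 2 can be attained with actions that are always feasible.

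## Appendix A: Proof of Lemma 3

By homogeneity, take $\|w\|=1$. Fix a power of two $t\in[1/m,4]$. Let $p(w')=\mathbb P(\langle w',q\rangle\ge t)$, with empirical version $\hat p(w')$. The Bernoulli moment generating function gives $\mathbb E\exp(\frac m2(p-2\hat p))\le1$, and likewise with $p$ and $\hat p$ exchanged.

Put $\sigma=t/\Lambda$. The relative entropy of $N(w,\sigma^2I)$ with respect to the prior $N(0,(\sigma^2+1/d)I)$ is

$$k(t)=\frac d2\log\Big(1+\frac{\Lambda^2}{dt^2}\Big).$$

Average the moment bound over the prior, then apply Markov's inequality and the Donsker–Varadhan formula. With probability at least $1-e^{-\Lambda}$, for all unit $w$,

$$\mathbb E_{w'\sim N(w,\sigma^2I)}[p(w')-2\hat p(w')]\le2(k(t)+\Lambda)/m.$$

For fixed $q$, we have $|\langle w'-w,q\rangle|\le t/2$ except with probability $e^{-\Lambda}$. Thus

$$\mathbb P(\langle w,q\rangle\ge2t)\le2\hat{\mathbb P}(\langle w,q\rangle\ge t/2)+O\big((k(t)+\Lambda)/m\big).$$

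Multiply by $t$ and sum over the at most $\Lambda$ values of $t$. For $a\in[0,6]$,

$$\sum_tt\,\mathbf 1\{a\ge2t\}\ge a/4-1/m,\qquad\sum_tt\,\mathbf 1\{a\ge t/2\}\le4a.$$

With $u=t\sqrt d/\Lambda$, we have $tk(t)=\frac12\Lambda\sqrt d\,u\log(1+u^{-2})$, whose dyadic sum is $O(\Lambda\sqrt d)$. This proves the first inequality. The second follows in the same way. ∎

## Appendix B: Proof of Theorem 2

### The algorithm

Put $\theta=1/(d\Lambda^{10})$, $\beta=\theta/(d\Lambda^7)$ and $J=d\Lambda^2/\theta$. Modify Algorithm 2 as follows:

- Use $b=2d\Lambda^7/\lambda$ and start from $V=(d\Lambda)^2C_0$.
- Let $\textsf{Enlarge}$ change only $C$.
- Omit the check $\bar X\in\mathcal P$ in line 5. In the analysis, an infeasible action has loss $1$ and $Y=0$.
- Whenever NewPhase returns, run the loop below.

Let $c'=c/(2\Lambda^4)$. For $z\in\mathbb R^d$, let $e(z)$ be the vector from $V^{1/2}c'+z$ to its nearest point in $V^{1/2}\bar{\mathcal K}$. Put $D=\|e\|$ and $\nu=e/\max(1,D)$.

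1. Draw $\Lambda^2$ standard Gaussians. If at most a $1/200$ fraction have $D>3/4$, leave the loop.
2. Otherwise make a *correction*. Draw a fresh $Z\sim N(0,I)$ and let $\nu=\nu(Z)$, or $\nu=0$ if $\|Z\|^2>d\Lambda$. With $a=V^{1/2}\nu$ and $G=\Lambda\nu\nu^\top-\nu Z^\top-Z\nu^\top$, set
$$\Delta\gets\Delta-\beta a,\qquad V\gets V^{1/2}(I+\theta G)V^{1/2}.$$
3. If $\|\Delta\|_{C^{-1}}\ge\varepsilon/2$, end the phase as in line 2 of Algorithm 2. Otherwise go to step 1.

After $J$ corrections the learner falls back to playing $0$.

### Oracle calls

We use the following guarantee of Vaidya's (1996) cutting-plane method. Suppose each query point is answered by a halfspace whose interior excludes it. After $O(d\log(d/\epsilon))$ queries and polynomial work, the part of $[-1,1]^d$ lying in all these halfspaces contains no ball of radius $\epsilon$.

This finds an approximate nearest point to $0$ in a convex set $B\subseteq LB^d$ given by an LOO. At a query $u$ outside the unit ball, separate it from the ball. Otherwise obtain $p_u\in\arg\min_{p\in B}\langle u,p\rangle$ and return $\{u':\langle u'-u,p_u\rangle\ge0\}$.

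Let $p'$ be the point of least norm in the hull of the answers. If $p'\ne0$, put $u^*=p'/\|p'\|$. Then $\langle u^*,p_u\rangle\ge\|p'\|$, while $\langle u,p_u\rangle\le\operatorname{dist}(0,B)$. Hence $\|p'\|\le\operatorname{dist}(0,B)+2\epsilon L$, since otherwise the $\epsilon$-ball around $(1-\epsilon)u^*$ would survive. The squared distance from $p'$ to the true nearest point is at most $\|p'\|^2-\operatorname{dist}(0,B)^2$.

Apply this after a translation, with $\bar{\mathcal K}$ truncated at zeroth coordinate $e^\Lambda$. While $I\preceq V\preceq e^{\Lambda/2}I$, it computes $D$ and $\nu$ to accuracy $e^{-2\Lambda}$ with $O(d\Lambda)$ calls. These errors alter the inequalities below negligibly, even when summed over all steps, and we suppress them. The total number of calls is

$$O\big((J+N)d\Lambda^3+Nm\Lambda\big)=O(n^3\Lambda^{21}).$$

### Analysis

Now call a state regular if $V,C\preceq e^{\Lambda/2}I$ and $V\succeq V'/4$ for every earlier value $V'$. We repeat the induction of Section 4, with all sums stopped as before. The additional failure events below have negligible total probability.

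*Exploration.* By Hoeffding's inequality, we may assume that leaving the loop implies $\mathbb P(D\le1)\ge0.99$, and that a correction implies $\mathbb P(D>1/2)\ge0.001$.

On leaving the loop, let $B=V^{1/2}(\bar{\mathcal K}-c')$. The set $B+B^d$ has Gaussian measure at least $0.99$, so its support function exceeds $2$ in every unit direction. Hence $B\supseteq B^d$, and $2B\supseteq B+B^d$ has measure at least $0.99$. By regularity and Anderson's inequality, (5) holds for the rest of the phase with $S=\{\zeta:c\pm\zeta\in\bar{\mathcal K}\}$. The proof of Lemma 4 then applies with $\bar{\mathcal K}$ in place of $\mathcal P$. It also shows that each action is feasible except with probability $e^{-\Lambda}$.

*Concentration for corrections.* Let $w_j$ be a unit vector fixed before correction $j$, and put $A_j=\langle\nu,w_j\rangle$ and $B_j=\langle Z,w_j\rangle$. The map $-\nu$ is the gradient of a convex function, namely the Huber function of $D$. So $\mathbb E[A_jB_j]$ is at most negligible.

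We have $\mathbb E\exp(|B_j|\mathbf 1\{|B_j|>\Lambda/2\})\le1+e^{-\Lambda}$. We also apply $e^{y-y^2}\le1+y$ to $y=A_jB_j\mathbf 1\{|B_j|\le\Lambda/2\}/\Lambda$. The resulting exponential moment bounds give, on every interval,

$$\sum|B_j|\mathbf 1\{|B_j|>\Lambda/2\}=O(d\Lambda),\qquad2\sum A_jB_j\le\frac\Lambda2\sum A_j^2+O(d\Lambda^2).\tag{12}$$

By a union bound, (12) holds for $w_j\propto V^{1/2}w$ for all $w\in\mathcal W$, and for $w_j\propto V^{-1/2}v$.

Since $w_j^\top Gw_j=\Lambda A_j^2-2A_jB_j$, a correction changes $\log\|w\|_V^2$ by at least $\theta((\Lambda-1)A_j^2-2A_jB_j)$. By (12), these changes sum to at least $-O(\Lambda^{-8})$ on every interval. As in Section 4, $\|w\|_V^2$ never falls below half of an earlier value, and so $V\succeq V'/4$.

Similarly, $(I+\theta G)^{-1}\preceq I-\theta G+2\theta^2G^2$ shows that a correction changes $\log\|v\|_{V^{-1}}^2$ by at most

$$-\theta\big((\Lambda-1)A_j^2-2A_jB_j\big)+4\theta^2B_j^2.$$

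These changes sum to at most $O(\Lambda^{-6})$ on every interval. Hence $\|v\|_{V^{-1}}^2\le4d\Lambda T\le\kappa^2$.

*The number of corrections.* Optimality of the projection onto a cone gives $a\in\bar{\mathcal K}^*$ and

$$-\langle\nu,Z\rangle=\langle a,c'\rangle+\min(D,D^2).\tag{13}$$

A correction adds at least $\theta\operatorname{tr}G-\theta^2\|G\|_F^2\ge-2\theta\langle\nu,Z\rangle\ge0$ to $\log\det V$, so (10) still holds. The rounds together subtract at most $d$ from $\log\det V$. This follows from Bernstein's inequality, as $\operatorname{tr}H_t$ has subexponential norm $O(\sqrt d)$ and mean at least $-de^{-\Lambda/10}$. Therefore

$$\sum_{\text{corrections}}\big(\langle a,c'\rangle+\min(D,D^2)\big)\le d\Lambda/\theta.\tag{14}$$

By Azuma's inequality, $J$ corrections would make this sum at least $J/10^4>d\Lambda/\theta$. So the limit $J$ is not reached.

*The potential.* The test in NewPhase ensures that $c+\zeta\in\mathcal P$ whenever $\|\zeta\|_C\le\varrho$. Since $a\in\mathcal P^*$, (13) gives

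$$\varrho\|a\|_{C^{-1}}\le\langle a,c\rangle\le2\Lambda^4\sqrt{d\Lambda}.$$

Thus $\|\beta a\|_{C^{-1}}\le\varepsilon/2$, and every $\textsf{Enlarge}$ uses a vector whose $C^{-1}$-norm lies in $[\varepsilon/2,\varepsilon]$.

Let $a_\Sigma$ be the sum of the vectors $a$ in a phase. Then $\Delta+\beta a_\Sigma\in\mathcal C^*$, so (2) holds with $\vartheta=2\beta\langle a_\Sigma,c\rangle$. By (3) and (14), the extra increase of $\Phi$ over all phases is at most $384/\Lambda\le1/4$. So $\Phi\le1$ throughout, and (4) holds.

*The regret.* We now have $\sum g_t=v+b(s+\Delta-e_0)+b\beta\sum a$. This improves the right side of (9) by $b\beta\sum a(x)$.

A correction increases $\|\bar x\|_V$ by at most $\theta\Lambda a(x)+\theta\|\bar x\|_V|B_j|\mathbf 1\{|B_j|>\Lambda/2\}$. By (12),

$$\rho\le d\Lambda+\frac\lambda2\sum\rho_th_t+\theta\Lambda\sum a(x)+\frac\rho2.$$

In place of (11) we obtain

$$-\frac1\Lambda\sum\rho_th_t\le-\kappa\Lambda\rho+\frac{2d}\lambda+\frac{2\theta}\lambda\sum a(x).$$

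Since $b\beta=2\theta/\lambda$, the terms in $\sum a(x)$ cancel, and (8) follows. Applied at $0,re_1,\dots,re_n$, it bounds both $\operatorname{tr}V$ and $\operatorname{tr}C$, which completes the induction. The number of phases is again $O(d\Lambda^7)<N$.

The regret is at most $2b+1=O(n^{3/2}\Lambda^{10}\sqrt T)$. Spending a separate round on each of the $Q=O(n^3\Lambda^{21})$ calls adds at most $\sqrt{QT}=O(n^{3/2}\Lambda^{11}\sqrt T)$. ∎
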